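# Hybrid Monte-Carlo without Critical Slowing Down for Weakly Coupled Principal Chiral Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid Monte-Carlo (HMC) on a Hilbert space uses the precision of a Gaussian reference measure as its mass operator. In lattice field theory this device is called Fourier acceleration. It has long been expected to counter critical slowing down in asymptotically free models, which lie outside the Hilbert-space theory. We prove that it removes critical slowing down for the principal chiral model in a weak-coupling regime. The group is any compact connected Lie group, the lattice is $(\mathbb Z/N\mathbb Z)^d$ with $d\ge2$ and $N$ even and large, and the inverse coupling satisfies $\beta\ge(\log N)^8$. The dynamics is the canonical Hamiltonian flow of the accelerated kinetic energy, including its Euler–Arnold term.

Under these assumptions, and for any fixed $\alpha>0$, we show that: (i) from a constant field, $O(\log N/\log\log N)$ trajectories of length $\pi/2$ bring every spin within $N^{-\alpha}$ of an equilibrium sample, up to a global rotation and with high probability; (ii) in equilibrium, $1$-Lipschitz functions of the link variables have lag-$k$ autocovariance at most $C\beta^{-1}(C/\log N)^k+N^{-\alpha}$; and (iii) an explicit integrator attains the accuracy in (i) with $O(N^d\log^3N)$ arithmetic operations. The two-dimensional continuum limit at fixed physical volume, where $\beta$ is proportional to $\log N$, is not covered.

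## 1. Introduction

Many sampling problems come as a sequence of discretizations, and the main question about an algorithm is how its cost grows as the mesh is refined. For targets of the form

$$\frac{d\pi}{d\pi_0}(q)\propto\exp\bigl(-\Phi(q)\bigr),\tag{1}$$

with $\pi_0$ a Gaussian measure on a Hilbert space, Beskos, Pinski, Sanz-Serna and Stuart [4] constructed a version of HMC [10] that remains defined in the limit. Its mass operator is the precision of $\pi_0$, so all Gaussian modes oscillate at the same frequency. They asked for convergence rates that do not deteriorate with the mesh. For the exact flow, such rates were later obtained under Lipschitz and dissipativity hypotheses on the force [6, 13].

In lattice field theory, where HMC originated, this choice of mass goes back to the Fourier acceleration of [3]. The hope is that it will work for asymptotically free theories, whose short-wavelength modes interact weakly [8, 21]. The usual test case is the principal chiral model. Let $G\subset SO(r)$ be a nontrivial closed connected subgroup, let $\Lambda=(\mathbb Z/N\mathbb Z)^d$, and put

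$$\pi(dg)\propto e^{-\beta S(g)}\prod_{x\in\Lambda}dg_x,\qquad S(g)=\frac12\sum_{(x,y)}|g_y-g_x|^2 .\tag{2}$$

Here $dg_x$ is Haar measure and the sum runs over nearest-neighbour edges. Unitary groups are included through their real representations, and $SU(2)$ gives the $O(4)$ spin model. For $d=2$ and simple non-abelian $G$, the model is asymptotically free (cf. [23]). Experiments report large gains from Fourier acceleration [9, 15], but we know of no proof for a non-abelian group. Free-field reasoning about HMC is known to be unreliable for interacting theories [18].

We give a proof in the regime

$$\beta\ge(\log N)^8,\tag{3}$$

that is, on lattices of side up to $\exp(\beta^{1/8})$. In this regime unaccelerated HMC needs molecular-dynamics time of order at least $N$. The accelerated chain equilibrates from a constant field in $O(\log N/\log\log N)$ trajectories of fixed length, and it can be implemented at a polylogarithmic cost per site.

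A power count shows why (3) does not reduce the problem to (1). The quartic term of $\beta S$ has fluctuations of order $N^{d/2}/\beta$. A slow spin wave also rotates all the rough modes, which perturbs the linearized dynamics by a relative amount of order $N\beta^{-1/2}$. Direct perturbation theory therefore asks for $\beta\gg N^2$. Our proof has three parts.

* We use the canonical flow of the accelerated kinetic energy. It contains an Euler–Arnold term, absent from the implementations we know of. This term cancels one of the two large terms in the linearized equation, and the other has a div-curl structure.
* The remaining coefficients are small because of stochastic cancellations. We establish these out of equilibrium, by a self-consistent concentration argument.
* We connect the chain to equilibrium through an auxiliary phase in which the mass parameter is halved after each trajectory. This phase appears only in the proof.

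Several tools are borrowed. The flow is an instance of Riemannian HMC [12] on a Lie group [1, 2]. Coupling by parallel transport is standard; see e.g. [19]. The div-curl mechanism is familiar from harmonic maps [14]. The concentration lemma is a discrete form of the path-space arguments of [5, 7]. Replacing diagram estimates by symmetry and a bound on noise derivatives follows the spirit of [17]. The only property of $\pi$ that we import is Gaussian domination [11].

Section 2 describes HMC on the group and the slowing down of its standard form. Section 3 presents the accelerated algorithm and the theorems. All proofs are in Section 4. Section 5 discusses the scope of the results, and the Appendix gives the geometric background.

## 2. Standard HMC on $G^\Lambda$

### 2.1. Notation

Matrices carry the Frobenius inner product and norm, and $|\cdot|_p$ denotes the resulting $\ell^p$ norm of a field. Let $\mathfrak g$ be the Lie algebra of $G$, and let $\mathrm{pr}$ be the orthogonal projection of matrices onto $\mathfrak g$. It commutes with the adjoint action.

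Edges are oriented as $e=(x,y)$ with $y=x+e_\mu$. For a site field $\xi$ put
$$\nabla\xi_e=\xi_y-\xi_x,\qquad \bar\xi_e=\tfrac12(\xi_x+\xi_y).$$
Then $-\Delta=\nabla^*\nabla$, and the pointwise bracket satisfies

$$\nabla[\xi,\eta]=[\bar\xi,\nabla\eta]+[\nabla\xi,\bar\eta].\tag{4}$$

Define
$$U_e=g_yg_x^{\mathsf T},\qquad A_e=\mathrm{pr}\,U_e .$$
We write variations of the field as $\delta g=\xi g$ with $\xi\in\mathfrak g^\Lambda$. Then $\delta S=\langle\nabla\xi,A\rangle$.

Throughout, $\ell=\log N$. Positive constants $C,c$ depend only on $d$ and $G$ and may change from line to line.

### 2.2. Hamiltonian Flow

Let $M$ be a symmetric positive definite matrix indexed by $\Lambda$. The energy $H=\frac12\langle v,Mv\rangle+S(g)$, where $v\in\mathfrak g^\Lambda$ is the velocity, generates the equations

$$\dot g=vg,\qquad M\dot v=[v,Mv]-\nabla^*A .\tag{5}$$

The bracket $[v,Mv]$ is the Euler–Arnold term.

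**Proposition 2.1.** *The flow of (5) exists for all real times and preserves $\Pi=\pi\otimes\mathcal N(0,(\beta M)^{-1})$. It is reversed by $v\mapsto-v$, and it commutes with the global rotations $(g,v)\mapsto(kg,kvk^{-1})$, $k\in G$.*

Drawing a fresh velocity and following (5) for a fixed time therefore defines a Markov chain that is reversible under $\pi$.

### 2.3. Choice of Mass Matrix

The standard choice is $M=I$, for which the bracket vanishes. It leaves the longest spin wave nearly frozen for a time of order $N$. Let
$$\psi_x=\sqrt2\,N^{-d/2}\cos(2\pi x_1/N),\qquad \Psi(g)=\sum_x\psi_xg_x .$$

**Proposition 2.2.** *Let $d\ge2$, let $N$ be even and large, and assume (3). Run (5) with $M=I$ from $\Pi$, refreshing the velocity at any times independent of the state. Then $\mathbb E\Psi=0$ and*
$$\mathbb E|\Psi(g(t))-\Psi(g(0))|^2\le C\,(t/N)^2\,\mathbb E|\Psi|^2 .$$

Following the principle of [3, 4], we take instead

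$$M=m^2-\Delta .\tag{6}$$

Set $W_e=[v_x,v_y]=[\bar v_e,\nabla v_e]$. Then $[v,Mv]=\nabla^*W$, and (5) becomes

$$\dot g=vg,\qquad \dot v=-M^{-1}\nabla^*J,\qquad J=A-W .\tag{7}$$

The Euler–Arnold term thus costs one commutator per edge.

## 3. The Algorithm

### 3.1. Assumptions

**Condition 3.1.** *We have $d\ge2$ and $\beta\ge\ell^8$, and $N$ is even and at least $N_0$. The threshold $N_0$ depends only on $d$, on $G$ and, where it appears, on the accuracy exponent $\alpha$.*

The parameters of the algorithm are
$$m_*=\frac1{N\sqrt\ell},\qquad T=\frac\pi2 .$$
A quarter period is the choice that decorrelates a Gaussian target in one trajectory; see e.g. [22].

Global rotations carry no information, so we remove them. Let $\pi^\circ$ be the law of $(g_0^{-1}g_x)_{x\in\Lambda}$ under $\pi$. Multiplying a sample of $\pi^\circ$ on the left by an independent Haar element gives a sample of $\pi$.

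### 3.2. Flow

> **Accelerated HMC on $G^\Lambda$:**
>
> (i) Set $g^{(0)}\equiv1$ and $k=0$.
>
> (ii) Draw $v\sim\mathcal N(0,(\beta M)^{-1})$, where $M=m_*^2-\Delta$.
>
> (iii) Solve (7) from $(g^{(k)},v)$ up to time $T$, and call the final position $g$.
>
> (iv) Set $g^{(k+1)}_x=g_0^{-1}g_x$ for all $x$.
>
> (v) Increase $k$ by one and return to (ii).

*Table 1: The chain with the exact flow. Its transition kernel is reversible under $\pi^\circ$.*

We call $g^{(0)}\equiv1$ the *cold start*. A *stationary chain* has the same kernel and initial law $\pi^\circ$. Our main result compares the two.

**Theorem 3.1.** *Under Condition 3.1, the chain $g^{(k)}$ of Table 1 can be coupled with a stationary chain $\hat g^{(k)}$ so that the sequence $(g^{(k)})$ is independent of $\hat g^{(0)}$ and, with probability at least $1-e^{-c\ell^2}$,*
$$|g^{(k)}-\hat g^{(k)}|_\infty\le N^{d+1}\,(C/\ell)^{k/2}\qquad\text{for all }0\le k\le\ell .$$

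So the cold chain reaches equilibrium, and the stationary chain forgets its initial state, in $O(\ell/\log\ell)$ trajectories.

For individual observables the polynomial prefactor can be removed. Call a smooth real function $f$ on $G^\Lambda$ *admissible* if $|\delta f|\le|\nabla\xi|_2$ for every variation. This holds for any smooth $1$-Lipschitz function of the link variables $V_e=g_x^{-1}g_y$ in the Euclidean norm, because $|\delta V_e|=|\nabla\xi_e|$.

**Theorem 3.2.** *Let $\alpha>0$ and assume Condition 3.1. For every admissible $f$ and every $k\ge0$, a stationary chain satisfies*
$$\bigl|\operatorname{Cov}\bigl(f(\hat g^{(0)}),f(\hat g^{(k)})\bigr)\bigr|\le\frac C\beta\Bigl(\frac C\ell\Bigr)^k+N^{-\alpha}.$$

At $k=0$ this is a variance bound of free-field order for nonlinear observables of (2).

### 3.3. Numerical Integrator

We shall see that typical trajectories are holomorphic and bounded on the disc $|t|\le4$, uniformly in $N$. One Taylor step of high order therefore computes a whole trajectory. High-order polynomial solvers were used for HMC in [16].

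The Taylor coefficients $g^{[j]},v^{[j]}$ at $t=0$ satisfy

$$(j+1)g^{[j+1]}=\sum_{i=0}^jv^{[i]}g^{[j-i]},\qquad (j+1)v^{[j+1]}=-M^{-1}\nabla^*J^{[j]},\tag{8}$$

where
$$J^{[j]}_e=\sum_{i=0}^j\Bigl(\mathrm{pr}\bigl(g_y^{[i]}(g_x^{[j-i]})^{\mathsf T}\bigr)-\bigl[v_x^{[i]},v_y^{[j-i]}\bigr]\Bigr).$$

The *numerical chain of order $K$* replaces step (iii) by computing $\sum_{j\le K}g^{[j]}T^j$ and moving each spin to a nearest point of $G$. There is no accept/reject step; the integration error is included in the next bound. We count real arithmetic operations, Gaussian draws and single-site projections at unit cost.

**Theorem 3.3.** *Let $\alpha>0$, assume Condition 3.1, and put*
$$k=\Bigl\lceil\frac{4(\alpha+d+2)\ell}{\log\ell}\Bigr\rceil,\qquad K=\lceil(\alpha+3)\log_2N\rceil .$$
*The state $\tilde g^{(k)}$ of the numerical chain, started cold, can be coupled with $\hat g\sim\pi^\circ$ so that*
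$$\mathbb P\bigl(|\tilde g^{(k)}-\hat g|_\infty>N^{-\alpha}\bigr)\le e^{-c\ell^2}.$$
*Computing it costs $O(N^d\log^3N)$ operations, with a constant depending on $d$, $G$ and $\alpha$.*

**Remark 1.** If also $\beta\le N$, this gives a bound in total variation. Apply a Haar-distributed global rotation to the output. Then multiply each spin by $\exp(\eta Y_x)$, where $\eta=N^{-\alpha/2}$ and the $Y_x$ are independent with a fixed smooth compactly supported density on $\mathfrak g$. This smoothing moves $\pi$ by at most $C\beta N^d\eta$ in total variation. It brings point masses at distance $N^{-\alpha}$ within $CN^{d-\alpha}/\eta$ of each other. The total error is thus at most $CN^{d+1-\alpha/2}$.

## 4. Proofs

Apart from Proposition 2.1, which is general, we work under Condition 3.1. We put $\varepsilon=\ell^{-2}$ and allow any mass $m\in[m_*,1]$ in (6).

### 4.1. Preliminaries

Gaussian domination [11] states that, for even $N$ and every matrix-valued site field $h$,
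$$\mathbb E_\pi\exp\bigl(\beta\langle\nabla h,\nabla g\rangle\bigr)\le\exp\bigl(\tfrac\beta2|\nabla h|_2^2\bigr).$$
The effective resistance between two sites is at most $C\ell$. Hence each entry of $g_x-g_0$ is sub-Gaussian with variance proxy $C\ell/\beta$, and

$$\pi\Bigl(\max_x|g_x-g_0|>s\Bigr)\le CN^de^{-c\beta s^2/\ell}.\tag{9}$$

*Proof of Proposition 2.1.* Since $\langle v,[v,Mv]\rangle=0$, the energy is conserved. Its level sets are compact, so the flow is complete.

The vector field $g\mapsto vg$ preserves Haar measure. The derivative of $v\mapsto M^{-1}[v,Mv]$ is $M^{-1}\mathrm{ad}_vM-M^{-1}\mathrm{ad}_{Mv}$. Both terms have trace zero, because $\mathrm{ad}$ is skew and $M$ is symmetric. So the flow preserves volume, and therefore $\Pi$. The two symmetries follow by substitution. □

*Proof of Proposition 2.2.* Translation invariance gives $\mathbb E\Psi=0$. At every time $\mathbb E|\dot\Psi|^2=\dim\mathfrak g/\beta$. It therefore suffices to prove $\mathbb E|\Psi|^2\ge cN^2/\beta$, which we do by Mermin's argument [20].

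Take $\xi_x=\psi_xX$ with $X\in\mathfrak g$ of norm one. Integration by parts gives $\mathbb E\,\delta F=\beta\,\mathbb E[F\,\delta S]$ for smooth $F$. With $F=\delta S$ this yields
$$\beta\,\mathbb E(\delta S)^2=\mathbb E\,\delta^2S\le C|\nabla\psi|_2^2\le CN^{-2}.$$
Now take $F=\langle XN^{-d}\sum_xg_x,\Psi\rangle$. We have $|F|\le C|\Psi|$ and $\delta F=1+O(\max_x|g_x-g_0|)$. By (9), $\mathbb E\,\delta F\ge\frac12$. The Cauchy–Schwarz inequality finishes the proof. □

Write $D\xi=(m\xi,\nabla\xi)$, so that $M=D^*D$. For site fields define
$$\|\xi\|_p=|D\xi|_p,\qquad\|X\|_*=|DM^{-1}X|_\infty,\qquad\operatorname{osc}\xi=\max_{x,y}|\xi_x-\xi_y|.$$
An edge field is regarded as $d$ site fields $X_\mu$, and its $*$-norm is the largest of theirs. Set
$$\kappa_2=\sqrt\ell,\qquad\kappa_\infty=1/m,\qquad \omega^2=1-m^2M^{-1},\qquad\Omega=\cos(T\omega).$$

**Lemma 4.1.** *For $p\in\{2,\infty\}$:*

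*(i) $DM^{-1}D^*$ has norm at most $C\ell$ on $\ell^p$;*

*(ii) $|\xi|_\infty\le C\kappa_p\|\xi\|_p$ and $\|X\|_*\le C\kappa_p|X|_p$;*

*(iii) $\|[\xi,D^*Y]\|_*\le C\ell\kappa_p\,|Y|_\infty\|\xi\|_p$;*

*(iv) $\Omega$ is the product of $m^2M^{-1}$ and a convolution with a probability kernel. In particular*
$$\|\Omega\xi\|_p\le\|\xi\|_p,\qquad\operatorname{osc}\Omega\xi\le\operatorname{osc}\xi,\qquad|\nabla\Omega\xi|_\infty\le Cm\operatorname{osc}\xi .$$

*Proof.* We have $M^{-1}=\int_0^\infty e^{-m^2t}e^{t\Delta}dt$. For $j\le2$, the $j$-th differences of the lattice heat kernel have $\ell^1$ norm at most $C(1+t)^{-j/2}$. Thus $m^2M^{-1}$ is a convolution with a probability kernel. The first and second differences of the kernel of $M^{-1}$ have $\ell^1$ norms at most $C/m$ and $C\ell$ respectively. This proves (i), and (ii) for $p=\infty$.

For $p=2$, apply the Cauchy–Schwarz inequality together with
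$$|DM^{-1}\mathbf 1_{\{x\}}|_2^2=M^{-1}(x,x)\le m^{-2}N^{-d}+C\ell\le C\ell .$$

For (iii), the discrete product rule gives $[\xi,D^*Y]=D^*[\xi,Y]+Z$ with $|Z|_p\le C|Y|_\infty|\nabla\xi|_p$. Now use (i) and (ii).

For (iv), write
$$\cos(\pi\omega/2)=\prod_{j\ge1}\Bigl(1-\frac{\omega^2}{(2j-1)^2}\Bigr).$$
The first factor is $m^2M^{-1}$. Every other factor is a convex combination of $m^2M^{-1}$ and the identity. The last inequality in (iv) follows from the bound on first differences, after subtracting a constant from $\xi$. □

### 4.2. The Linearized Flow

The system (7) is polynomial in $(g,v)$. Extending $\mathrm{pr}$ complex-linearly, we may solve it in complex time. Solutions with real initial data stay in $G_{\mathbb C}^\Lambda\times\mathfrak g_{\mathbb C}^\Lambda$, where $G_{\mathbb C}=G\exp(i\mathfrak g)$ is a closed subgroup of $SO(r,\mathbb C)$.

For a state $z=(g,v)$, collect the quantities to be controlled in
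$$P(z)=\bigl(U-1,\ v,\ (DM^{-1}A_\mu)_\mu,\ (DM^{-1}W_\mu)_\mu\bigr).$$
For real $z$, with trajectory $z(t)$, define
$$\Theta(z)=\sup_{t\in\mathbb C,\ |t|\le4}|P(z(t))|_\infty .$$
We set $\Theta(z)=\infty$ if the trajectory does not extend holomorphically to a neighbourhood of that disc.

If $v$ is bounded on an open disc, then so is $g$, and the solution extends to a larger disc. Together with smooth dependence on the data, this shows that $\Theta$ is continuous into $[0,\infty]$ and locally Lipschitz where finite. It is invariant under global rotations and lattice symmetries.

To compare velocities at different positions we use
$$\Gamma_\xi\eta=M^{-1}\Bigl(\tfrac12m^2[\xi,\eta]+\nabla^*[\bar\xi,\nabla\eta]\Bigr).$$
For real $\xi$, the operator $\Gamma_\xi$ is skew with respect to $\langle\cdot,M\cdot\rangle$. By (4),

$$\Gamma_\xi\eta-\Gamma_\eta\xi=[\xi,\eta].\tag{10}$$

**Lemma 4.2.** *Let $z$ be real with $\Theta(z)\le\varepsilon$. For a variation of $z$, put $\xi=\delta g\,g^{-1}$ and $u=\delta v-\Gamma_\xi v$. Let $\xi(t)=\delta g(t)\,g(t)^{-1}$. Then, for $p\in\{2,\infty\}$,*

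$$\|\xi(T)-\Omega\xi\|_p\le C\ell^{-1}\|\xi\|_p+C\|u\|_p,\tag{11}$$

$$\sup_{|t|\le4}|\delta P(z(t))|_\infty\le C\kappa_p\bigl(\|\xi\|_p+\|u\|_p\bigr).\tag{12}$$

*Proof.* We suppress the time argument and write $\{\cdot,\cdot\}$ for the anticommutator. Direct differentiation gives

$$\begin{aligned}
\delta v&=\dot\xi+[\xi,v],\\
\delta U&=[\bar\xi,U]+\tfrac12\{\nabla\xi,U\},\\
\delta A&=[\bar\xi,A]+\nabla\xi+\tfrac12\mathrm{pr}\{\nabla\xi,U-1\},\\
\delta W&=[\bar\xi,W]+[\bar{\dot\xi},\nabla v]+[\bar v,\nabla\dot\xi]+Q,
\end{aligned}\tag{13}$$

where
$$Q_e=\tfrac12\bigl([v_x,[\nabla\xi_e,v_y]]-[[\nabla\xi_e,v_x],v_y]\bigr).$$

Insert (13) into $M\delta\dot v=-\nabla^*(\delta A-\delta W)$. Use $\delta\dot v=\ddot\xi+[\dot\xi,v]+[\xi,\dot v]$, and expand the last two terms by
$$M[\eta,\zeta]=m^2[\eta,\zeta]+\nabla^*\bigl([\bar\eta,\nabla\zeta]+[\nabla\eta,\bar\zeta]\bigr).$$
The term $\nabla^*[\bar{\dot\xi},\nabla v]$ occurs on both sides and cancels. What remains is

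$$M\ddot\xi=-\nabla^*\nabla\xi+m^2\bigl([v,\dot\xi]+[\dot v,\xi]\bigr)+\nabla^*Z_1-\nabla^*[\bar\xi,L],\tag{14}$$

with
$$L=J+\nabla\dot v,\qquad Z_1=Q-\tfrac12\mathrm{pr}\{\nabla\xi,U-1\}+2[\bar v,\nabla\dot\xi]+[\bar{\dot v},\nabla\xi].$$
By (7), $|\dot v|_\infty\le d\|J\|_*\le C\varepsilon$. Hence $|Z_1|_p\le C\varepsilon(\|\xi\|_p+\|\dot\xi\|_p)$.

We turn to the last term of (14). Let $\mathrm{curl}$ sum an edge field around each plaquette. On edge fields, $M=m^2+\nabla\nabla^*+\mathrm{curl}^*\mathrm{curl}$. Since $L=J-\nabla M^{-1}\nabla^*J$, it follows that
$$L=m^2M^{-1}J+\mathrm{curl}^*B,\qquad B=\mathrm{curl}\,M^{-1}J .$$
Here $|m^2M^{-1}J|_\infty\le C\varepsilon m$ and $|B|_\infty\le C\varepsilon$.

For a plaquette $\square$, let $\partial\square$ be the signed indicator of its boundary and let $x(\square)$ be one of its corners. Then $\mathrm{curl}^*B=\sum_\square B_\square\,\partial\square$ and $\nabla^*\partial\square=0$. We may therefore subtract a constant from $\bar\xi$ on each plaquette:
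$$\nabla^*[\bar\xi,\mathrm{curl}^*B]=\nabla^*\sum_\square[\bar\xi-\xi_{x(\square)},B_\square]\,\partial\square .$$
Consequently $\nabla^*[\bar\xi,L]=\nabla^*Z_2$ with $|Z_2|_p\le C\varepsilon\|\xi\|_p$.

Equation (14) now reads $M\ddot\xi=-\nabla^*\nabla\xi+D^*Z$, where $|Z|_p\le C\varepsilon(\|\xi\|_p+\|\dot\xi\|_p)$. By Lemma 4.1(i) and $\varepsilon\ell=\ell^{-1}$,

$$\|\ddot\xi+\omega^2\xi\|_p\le C\ell^{-1}\bigl(\|\xi\|_p+\|\dot\xi\|_p\bigr).\tag{15}$$

By (10), $\dot\xi(0)=u+\Gamma_v\xi(0)$, and Lemma 4.1(i) gives $\|\Gamma_v\xi(0)\|_p\le C\ell^{-1}\|\xi(0)\|_p$. The operator $\omega^2$ has norm at most $2$ for $\|\cdot\|_p$. Gronwall's lemma along rays therefore gives
$$\|\xi(t)\|_p+\|\dot\xi(t)\|_p\le C\bigl(\|\xi(0)\|_p+\|u\|_p\bigr),\qquad|t|\le4 .$$
Variation of constants in (15) then gives (11).

For (12), return to (13). The variations $\delta v$ and $\delta U$ are bounded by Lemma 4.1(ii). Each of $A_\mu$, $W_\mu$ and $(\nabla v)_\mu$ has the form $D^*Y$ with $|Y|_\infty\le\varepsilon$. So Lemma 4.1(iii) bounds the $*$-norms of $[\bar\xi,A]$, $[\bar\xi,W]$ and $[\bar{\dot\xi},\nabla v]$. The other terms of $\delta A$ and $\delta W$ have $\ell^p$ norm at most $C(\|\xi\|_p+\|\dot\xi\|_p)$, and Lemma 4.1(ii) applies to them. □

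We record the effect of one step of the chain. The normalization $g\mapsto g_0^{-1}g$ replaces a variation $\xi$ by $g_0^{-1}(\xi-\xi_0)g_0$. This changes neither $\operatorname{osc}\xi$ nor $|\nabla\xi|_\infty$.

**Corollary 4.3.** *In Lemma 4.2 suppose that $\xi$ vanishes at the origin, and put*
$$a=\operatorname{osc}\xi,\qquad b=|\nabla\xi|_\infty/m,\qquad\rho=\|u\|_\infty/m .$$
*Let $a',b'$ be the corresponding quantities after the flow and the normalization, computed with a mass $m'\in[m/2,m]$. Then*

$$a'\le a+C\ell^{-1}(a+b)+C\rho,\qquad b'\le Ca+C\ell^{-1}b+C\rho,\tag{16}$$

*and*

$$|\delta\Theta|\le C(a+b+\rho).\tag{17}$$

*If $m=m'=m_*$ and $u=0$, then*

$$a\le d\,\ell^{-1/2}b,\qquad b'\le C\ell^{-1/2}b .\tag{18}$$

*Proof.* We have $\|\xi\|_\infty\le m(a+b)$. So (16) follows from (11) and Lemma 4.1(iv), and (17) follows from (12). Summing gradients along lattice paths gives $a\le dNmb$. Together with (16), this proves (18). □

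### 4.3. Regularity of Chains Started Cold

Fix $n\le3\ell$, masses $1\ge m_0\ge\dots\ge m_{n-1}\ge m_*$, and amplitudes $\sigma_j\in[0,1]$. Write $M_j=m_j^2-\Delta$, and let $w_j\sim\mathcal N(0,(\beta M_j)^{-1})$ be independent.

Start from $g^{(0)}\equiv1$. Obtain $g^{(j+1)}$ by following (7) for time $T$, with mass $m_j$, from $(g^{(j)},\sigma_jw_j)$. Put
$$\Theta^*=\max_{j<n}\Theta(g^{(j)},\sigma_jw_j),$$
where each term uses its own mass.

In this subsection we omit the normalization. This does not affect the joint law of $\Theta^*$ and the states modulo rotation, since rotating a fresh velocity by an element determined by the past preserves its law.

We differentiate with respect to one velocity while rotating the later ones. For $j<n$ and $h\in\mathfrak g^\Lambda$, consider variations of the form

$$\delta w_i=0\quad(i<j),\qquad\delta w_j=h,\qquad\delta w_i=R_iw_i\quad(i>j).\tag{19}$$

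Here $R_i$ is skew for $\langle\cdot,M_i\cdot\rangle$, linear in $h$, and a continuous function of $w_0,\dots,w_{i-1}$ alone. Given such a rule, let $|\partial_jF|$ be the supremum of $|\delta F|$ over $\langle h,M_jh\rangle\le1$. Write $\mathbb E_j$ for conditional expectation given $w_0,\dots,w_j$, with $\mathbb E_{-1}=\mathbb E$.

**Lemma 4.4.** *Let $F(w_0,\dots,w_{n-1})$ be Lipschitz and constant outside a compact set. Then*

$$\mathbb E(\mathbb E_jF-\mathbb E_{j-1}F)^2\le\beta^{-1}\mathbb E|\partial_jF|^2 .\tag{20}$$

*If $\sum_j|\partial_jF|^2\le\lambda^2$ almost everywhere, then*

$$\mathbb P(|F-\mathbb EF|>s)\le2e^{-\beta s^2/(2\lambda^2)} .\tag{21}$$

*Proof.* With the other variables fixed, $R_i$ generates rotations that preserve the law of $w_i$. So the derivative of $F$ along $R_iw_i$ integrates to zero over $w_i$. It follows that the ordinary derivative of $\mathbb E_jF$ with respect to $w_j$, in the direction $h$, equals $\mathbb E_j\delta F$. The Gaussian Poincaré inequality gives (20).

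Apply the same identity to $e^{\theta F}$. The chain rule for entropy, the Gaussian logarithmic Sobolev inequality in each $w_j$, and the Cauchy–Schwarz inequality give
$$\operatorname{Ent}(e^{\theta F})\le\frac{\theta^2}{2\beta}\sum_j\mathbb E\frac{\bigl(\mathbb E_j[e^{\theta F}|\partial_jF|]\bigr)^2}{\mathbb E_je^{\theta F}}\le\frac{\theta^2\lambda^2}{2\beta}\,\mathbb Ee^{\theta F}.$$
Herbst's argument yields (21). □

**Proposition 4.5.** *Uniformly in the choices above, $\mathbb P(\Theta^*>\varepsilon/2)\le e^{-c\ell^2}$.*

*Proof.* Variables $w_j$ with $\sigma_j=0$ play no role and may be discarded. The set $\{\Theta^*\le\varepsilon\}$ is then compact. Hence $F=\min(\Theta^*,\varepsilon)$ is Lipschitz and constant outside a compact set.

*Step 1: sensitivity to the velocities.* In (19) choose, recursively, $R_i=\Gamma_{\xi^{(i)}}$, where $\xi^{(i)}$ is the resulting variation of $g^{(i)}$. Work on $\{\Theta^*<\varepsilon\}$.

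At step $j$ we have $\xi=0$ and $u=\sigma_jh$. At later steps $u=0$. By (11), each later step multiplies $\|\xi\|_2$ by at most $1+C/\ell$, and lowering the mass only decreases this norm. Since $n\le3\ell$, we get $\|\xi^{(i)}\|_2\le C$ for all $i$.

By (12), every entry of $P$, at every step and every complex time, therefore has $|\partial_j\,\cdot\,|\le C\sqrt\ell$. The same bound holds almost everywhere for $F$. Thus $F$ satisfies (21) with $\lambda=C\ell$. Because $\beta\varepsilon^2/\ell^2\ge\ell^2$,

$$\mathbb EF\le\varepsilon/4\quad\Longrightarrow\quad\mathbb P(\Theta^*>\varepsilon/2)\le e^{-c\ell^2}.\tag{22}$$

*Step 2: improvement of the bound.* Assume $\mathbb EF\le\varepsilon/4$. Let $\chi$ be the function of $\Theta^*$ that equals $1$ below $\varepsilon/2$, vanishes above $3\varepsilon/4$, and is linear in between.

Fix a step and a time $|t|\le4$. The lattice reflection that exchanges the endpoints of an edge $e$ preserves the cold start, the dynamics, the law of the velocities and $\chi$. It changes the signs of $A_e$ and $W_e$. Hence
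$$\mathbb E[\chi A_e(t)]=\mathbb E[\chi W_e(t)]=0 .$$

Let $f$ be any real coordinate of $DM^{-1}A_\mu(t)$ or $DM^{-1}W_\mu(t)$. Then $\mathbb E[\chi f]=0$. Since $|f|\le\varepsilon$ on the support of $\chi$, Step 1 gives $|\partial_j(\chi f)|\le C\sqrt\ell$. So for fixed $\eta\in(0,1)$,
$$\mathbb P(|\chi f|>\eta\varepsilon)\le2e^{-c\eta^2\ell^2}.$$

Take a union bound over the steps, the coordinates, and a net of the disc with spacing $N^{-3}$. The number of events is polynomial in $N$. On $\{\Theta^*\le\varepsilon\}$, equation (7) and Lemma 4.1(ii) give $|\dot f|\le C/m_*$, which controls the times between net points. In addition, the coordinates of each $w_j$ are Gaussian with variance at most $C\ell/\beta$.

Using (22), we conclude that, with probability tending to one, every step satisfies
$$|v(0)|_\infty+\sup_{|t|\le4}\bigl(\|A(t)\|_*+\|W(t)\|_*\bigr)\le C\eta\varepsilon ,$$
and $\Theta^*\le\varepsilon/2$. On this event (7) gives $|v(t)|_\infty\le C\eta\varepsilon$. Also $|A|_\infty\le C\|A\|_*$, because $A_\mu=D^*DM^{-1}A_\mu$. Finally $|U_e-1|\le C|A_e|$, because $U_e\in G_{\mathbb C}$ is within $\varepsilon$ of the identity, where $\mathrm{pr}$ is a chart.

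Thus $\Theta^*\le C\eta\varepsilon$ on this event. Choosing $\eta$ small and then $N_0$ large gives $\mathbb EF\le\varepsilon/8$.

*Step 3: continuity.* The expectation $\mathbb EF$ is continuous in $(\sigma_j)\in[0,1]^n$, and it vanishes when all amplitudes are zero. By Step 2 it takes no value in $(\varepsilon/8,\varepsilon/4]$. It is therefore always at most $\varepsilon/8$, and (22) applies. □

### 4.4. Convergence to Equilibrium

*Proof of Theorem 3.1.* We build a family of normalized chains $g^{(j)}(s)$, $0\le s\le2$, that joins the cold chain to a stationary one.

*Construction.* Put $n_0=\lceil\log_2(1/m_*)\rceil\le2\ell$. The chains start at time $-n_0$ and use the masses
$$m_j=\min(1,2^{-j}m_*)\quad(j<0),\qquad m_j=m_*\quad(j\ge0).$$
Their amplitudes are $\sigma_j(s)=\min(s,1)$ for $j<0$ and $\sigma_j(s)=1$ for $j\ge0$.

Let $e^\phi\sim\pi^\circ$, where each $\phi_x$ is a measurably chosen logarithm of minimal norm. The initial state is the constant field $1$ for $s\le1$, and $\exp((s-1)\phi)$ for $s\ge1$.

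Draw independent $w_j(0)\sim\mathcal N(0,(\beta M_j)^{-1})$, independent of $\phi$. Given the piecewise smooth curve $s\mapsto g^{(j)}(s)$, define $w_j(s)$ by
$$\partial_sw_j=\Gamma_{\xi^{(j)}}w_j,\qquad\xi^{(j)}=\partial_sg^{(j)}\,(g^{(j)})^{-1}.$$
Then obtain $g^{(j+1)}(s)$ by following the flow with velocity $\sigma_j(s)w_j(s)$ and normalizing.

The map $w_j(0)\mapsto w_j(s)$ is a linear isometry determined by the past. So, for each fixed $s$, the variable $w_j(s)$ is Gaussian and independent of the past. This has three consequences.

* At $s=0$ the field stays constant until time $0$. It then follows Table 1, using only $w_j(0)$ for $j\ge0$. In particular this chain is independent of $g^{(0)}(2)$.
* For $s\le1$, Proposition 4.5 applies.
* At $s=2$ every step preserves $\pi^\circ$. Hence $\hat g^{(k)}=g^{(k)}(2)$, $k\ge0$, is a stationary chain.

*Derivative bounds.* Let $\Theta^*(s)$ be the maximum of $\Theta$ over the steps $-n_0\le j<\lfloor\ell\rfloor$. Suppose that $\Theta^*(s)\le\varepsilon$, and let $a_j,b_j,\rho_j$ be as in Corollary 4.3 for the variation $\partial_s$. We have $u_j=w_j(s)$ if $j<0$ and $s<1$, and $u_j=0$ otherwise.

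Let $C_1\ge1$ be the constant in (16), and put $y_j=a_j+2C_1\ell^{-1}b_j$. Then (16) gives
$$y_{j+1}\le(1+C/\ell)\,y_j+C\rho_j,\qquad b_{j+1}\le Cy_j+C\rho_j .$$
There are at most $3\ell$ steps. Using also (17), we obtain

$$\max_j(a_j+b_j)+|\partial_s\Theta^*|\le C\Bigl(a_{-n_0}+b_{-n_0}+\sum_j\rho_j\Bigr).\tag{23}$$

*The interval $0\le s\le1$.* Outside an event of probability $e^{-c\ell^2}$, two things hold. First, $\|w_j(0)\|_2\le N^{d/2}$ at every step, by a chi-squared tail bound. Second, $\Theta^*(s)\le\varepsilon/2$ on a grid of spacing $N^{-d-2}$, by Proposition 4.5.

Since $\|w_j(s)\|_\infty\le\|w_j(s)\|_2=\|w_j(0)\|_2$, the right side of (23) is at most $CN^{d/2}/m_*\le N^{d+1}$. Continuing from the grid points gives $\Theta^*(s)\le2\varepsilon/3$ on all of $[0,1]$.

*The interval $1\le s\le2$.* Now every $\rho_j$ vanishes, the initial variation is $\phi$, and the initial mass is $1$. The right side of (23) is thus at most $C|\phi|_\infty$. By (9), this is less than $\varepsilon/4$ outside an event of probability $e^{-c\ell^2}$. Continuing from $s=1$ gives $\Theta^*(s)<\varepsilon$ on $[1,2]$.

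*Contraction.* On the resulting event, $\Theta^*(s)<\varepsilon$ and $b_0\le N^{d+1}$ for all $s$. By (18), for $0\le k\le\ell$,
$$|\xi^{(k)}|_\infty\le a_k\le\tfrac12b_k\le\tfrac12N^{d+1}(C/\ell)^{k/2}.$$
Integrating over $s\in[0,2]$ completes the proof. □

*Proof of Theorem 3.2.* An admissible $f$ is invariant under global rotations. After subtracting a constant we may assume $|f|\le CN^{d/2}$. Use the chain of Subsection 4.3 with $n=\lfloor\ell\rfloor$, all masses equal to $m_*$, and all amplitudes equal to $1$.

Split each variation of the position as $\xi=\xi^\circ+\gamma$, where $\gamma$ is its spatial mean. In (19) take $R_i=\Gamma_{\xi^\circ}+\mathrm{ad}_\gamma$, which is skew. The part $(\gamma,[\gamma,v])$ of the variation is a global rotation, so it affects neither $\nabla\xi$ nor $\Theta$.

On mean-zero fields, $\|\xi^\circ\|_2\le2|\nabla\xi|_2$, and $\Omega$ has norm at most $Cm_*^2N^2=C/\ell$. By (11), on $\{\Theta^*<\varepsilon\}$ each step after the $j$-th therefore multiplies $|\nabla\xi|_2$ by at most $C/\ell$.

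Let $F_i=\chi f(g^{(i)})$, with $\chi$ as in the proof of Proposition 4.5. Then
$$|\partial_jF_i|\le C(C/\ell)^{i-j-1}\mathbf 1_{\{j<i\}}+CN^{d/2}\ell^{5/2}\,\mathbf 1_{\{\Theta^*>\varepsilon/2\}} .$$
Put $q=\lfloor\ell/2\rfloor$ and let $k\le q$. Expand the covariance in martingale differences, and apply the Cauchy–Schwarz inequality, (20) and Proposition 4.5. This gives
$$|\operatorname{Cov}(F_q,F_{q+k})|\le C\beta^{-1}(C/\ell)^k+e^{-c\ell^2}.$$

Removing $\chi$ costs another $e^{-c\ell^2}$. By Theorem 3.1, replacing the cold chain by a stationary one at times $q$ and $q+k$ costs less than any fixed negative power of $N$. This proves the theorem for $k\le q$.

For $k>q$, reversibility and the spectral theorem bound the absolute lag-$k$ autocovariance by the autocovariance at the largest even lag not exceeding $q$. By what we have just proved, this is also smaller than any fixed negative power of $N$. □

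*Proof of Theorem 3.3.* If $\Theta(z)\le\varepsilon$, then $|g(t)|_\infty\le C$ for $|t|\le4$. Since $T/4<1/2$, Cauchy's estimates bound the Taylor error at time $T$ by $C2^{-K}$. Projection and normalization change only the constant.

We couple the numerical chain with the exact cold chain. At step $j$, write $\tilde g^{(j)}=e^\phi g^{(j)}$ with minimal logarithms. Transport the velocity along $s\mapsto e^{s\phi}g^{(j)}$, $0\le s\le1$, as in the proof of Theorem 3.1. Both chains then have their correct laws.

Work on the event of Proposition 4.5, on which the exact chain has $\Theta^*\le\varepsilon/2$. Let $e_j=|\tilde V^{(j)}-V^{(j)}|_\infty$ be the distance between the link variables. We show by induction that $e_j\le C2^{-K}$; initially $e_0=0$.

The field $h=\tilde g^{(j)}(g^{(j)})^{-1}$ satisfies $h_0=1$ and $|\nabla h|_\infty=e_j$. It is therefore uniformly close to $1$, and $|\nabla\phi|_\infty\le Ce_j$. By (17) and (18), $\Theta$ changes along the interpolation at rate at most $Ce_j/m_*<\varepsilon/4$. So it stays below $\varepsilon$.

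By (18), the exact images of the two endpoints have link variables within $C\ell^{-1/2}e_j$ of each other. Hence
$$e_{j+1}\le\tfrac12e_j+C2^{-K},$$
which closes the induction. Summing along lattice paths gives
$$|\tilde g^{(k)}-g^{(k)}|_\infty\le CN2^{-K}\le CN^{-\alpha-2}.$$

For large $N$ we have $k\le\ell$ and $(C/\ell)^{k/2}\le\ell^{-k/4}\le N^{-\alpha-d-2}$. Gluing the present coupling to that of Theorem 3.1 proves the error bound.

A trajectory needs $O(K)$ fast Fourier transforms and $O(K^2N^d)$ further operations in (8). Its cost is therefore $O(N^d\ell^2)$, and there are at most $\ell$ trajectories. □

## 5. Conclusions

Under the weak-coupling condition (3), the choice of mass behind Hilbert-space HMC removes critical slowing down for the principal chiral model. The analysis uses no density with respect to a Gaussian measure. It relies on the cancellations in (14), and on concentration to keep the remaining coefficients small along the chain.

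Three questions are left open.

* **The scaling limit.** In two dimensions, a fixed physical volume corresponds to $\beta$ proportional to $\log N$. We have not optimized the exponent $8$, but the supremum norms used here lose logarithms and will not reach that regime.
* **Other versions of the algorithm.** Our proof does not apply if the Euler–Arnold term is dropped, because $\nabla^*[\bar{\dot\xi},\nabla v]$ then survives in (14). Nor does it treat a Metropolis-adjusted geometric integrator.
* **Gauge theories.** A covariant mass operator depends on the field [21], and we have no substitute there for Lemma 4.1 or for the bound (9).

## Appendix: Hamiltonian formalism

The following facts explain the construction and are not needed in the proofs.

The kinetic energy $\frac12\langle v,Mv\rangle$, with $v=\dot gg^{-1}$, defines a right-invariant metric on $G^\Lambda$. Varying $\int\bigl(\frac12\langle v,Mv\rangle-S(g)\bigr)dt$ subject to $\delta v=\dot\xi+[\xi,v]$ gives (5). The skewness of $\Gamma_\xi$ and the identity (10) say that $\delta v-\Gamma_\xi v$ is the Levi-Civita derivative of this metric. Our couplings are thus parallel transports, and (14) is a Jacobi equation with a potential.

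For the mass (6), the map
$$g\mapsto\bigl((mg_x)_x,\ (g_x^{-1}g_y)_{(x,y)}\bigr)$$
is an isometric embedding into Euclidean space. In the link variables the weight $e^{-\beta S}$ is a product, and the interaction lies in the requirement that the links come from a field $g$. Fourier acceleration is therefore HMC with the identity mass on a constraint manifold. The field $L$ in (14) is, up to sign and a change of frame, the constraint force on the links. It satisfies $\nabla^*L=-m^2\dot v$, so it is nearly divergence-free, which is the source of the div-curl structure.
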